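\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Orc}{\mathcal{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Fast Can Balancing Be?\\
\large The Number of Tikhonov Solves Needed in Mildly Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At noise level $\delta$, balancing principles for Tikhonov regularization compute on the order of $\log(1/\delta)$ regularized solutions. We ask how many are needed for an oracle inequality valid for every solution in the unit ball. The noise level and the singular values $\sigma_k\asymp k^{-p}$, $p>1/2$, are known. Otherwise the operator is accessible only through products and regularized solves, at most $(\log(1/\delta))^{o(1)}$ in total.

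For white noise and $p\ge(1+\sqrt5)/4$ the answer is $(1+o(1))\log\log(1/\delta)/\log\frac{4p-1}{2p-1}$. A new balancing rule attains this number, and no randomized algorithm does better. For smaller $p$ we determine the order but not the constant. For deterministic noise, $(1+o(1))\log_2\log(1/\delta)$ different parameters are necessary and sufficient. Stochastic noise is therefore the cheaper case for every $p>1/2$.
\end{abstract}

\section{Introduction}

Let $A:\X\to\Y$ be an injective compact operator between separable real Hilbert spaces, with $\|A\|\le1$ and singular system $(\sigma_k,u_k,v_k)_{k\ge1}$. We want to recover $x$ from
\[
y^\delta=Ax+\xi ,
\]
where the noise $\xi$ is deterministic or stochastic. The Tikhonov solution at \emph{level} $s$ and its noise-free counterpart are
\[
x_s^\delta=A_s^{-1}y^\delta:=(A^*A+e^{-s})^{-1}A^*y^\delta,\qquad x_s=A_s^{-1}Ax .
\]
Each level requires a new linear system to be solved. Put $\ell=\log(1/\delta)$. If $\|x\|\le1$, one of the levels $0,1,\dots,\lceil2\ell\rceil$ is optimal up to a constant, and the task is to find it.

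The Lepskij balancing principle \cite{Lep,MP,BP} computes all these solutions. Bauer \cite{B1} regards this expense, compared with the discrepancy principle, as the price of stability under stochastic noise. His fast balancing principle stops at the first level that agrees with its next few neighbours. Its oracle inequality requires a solution without large frequency gaps and, in white noise, either a decorrelation assumption or a logarithmic factor. See \cite{B2} for random solutions and \cite{JM} for a related rule under self-similarity. Fast balancing still visits every level up to the one it selects, so for a fixed solution its cost remains of order $\ell$.

Later work has improved the accuracy or studied when one may stop. Li and Werner \cite{LW} remove the logarithmic loss in mildly ill-posed problems by comparing all pairs in a geometric family of solutions. Unbiased risk estimation \cite{CGPT} also examines all candidates. Blanchard, Hoffmann and Rei\ss{} \cite{BHR1,BHR2} determine the range in which residual-based stopping adapts, and \cite{St,NM} use smoothed residuals. Rational Krylov methods combine the results of several solves \cite{Ki}. We know of no published result that determines how many solves parameter choice needs.

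We answer this question for known singular values $\sigma_k\asymp k^{-p}$, $p>1/2$, and unknown singular vectors. The mean squared error is required to be within a large constant factor of the best Tikhonov error bound, for every $\|x\|\le1$.
\begin{itemize}
\item In white noise, if $p\ge(1+\sqrt5)/4=0.809\ldots$, the least possible number of solves and products is
\begin{equation}\label{main}
\frac{\log\ell}{\log\Gamma}+O(\log\log\ell),\qquad \Gamma=\frac{4p-1}{2p-1}.
\end{equation}
For $p=1$ the leading term is $\log_3\log(1/\delta)$. For smaller $p$ the number lies between \eqref{main} and $\log\ell/\log(3+\frac1{2p})+O(1)$. The rule behind the upper bounds uses only inner products of Tikhonov solutions and allows arbitrary frequency gaps.
\item In deterministic noise, among algorithms with $\ell^{o(1)}$ operations, the least possible number of different levels is $(1+o(1))\log_2\ell$. This is more than in white noise, for every $p>1/2$.
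\item In white noise the order $\log\ell$ remains necessary if one only asks for the optimal rates over an interval of H\"older source conditions. It follows that \eqref{main} is false for $p$ close to $1/2$.
\end{itemize}
The lower bounds allow randomization, adaptively chosen levels and right-hand sides, and outputs that are not Tikhonov solutions.

Several ingredients are known. The rule exploits the fact that a signal is easier to detect than to estimate \cite{IS}, and its last stage is root finding under two-sided slope bounds (cf.\ \cite{Ch}). The deterministic upper bound is bisection for the Raus--Gfrerer rule \cite{Gf,RH}. Its optimality is in the spirit of \cite{Si}, although a solve returns a whole vector and not a function value. Lemma \ref{simulate} adapts the reduction of matrix-vector algorithms to block Krylov methods \cite{CDLLN}; see \cite{DEM} for recent lower bounds in that model.

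Section \ref{prereq} fixes the noise models and the notion of an algorithm. Section \ref{rule} defines the new rule, and section \ref{info} bounds the information contained in a few solves. Sections \ref{det} and \ref{sto} give the upper and lower bounds for the two kinds of noise.

\section{Prerequisites}\label{prereq}

The following assumption is in force throughout.

\begin{assumption}
There is $p>1/2$ such that $\sigma_k\asymp k^{-p}$.
\end{assumption}

Put $\gamma=1/(2p)\in(0,1)$, so that $\Gamma=(2-\gamma)/(1-\gamma)>2$. Unless stated otherwise, constants $c,C>0$ depend only on the sequence $(\sigma_k)$. We write $\lambda_k=\sigma_k^2$ and call $s_k=\log(1/\lambda_k)$ the level of the index $k$. There is a constant $\Delta$ such that for all $s\ge0$
\begin{equation}\label{count}
\#\{k:s_k\in[s,s+\Delta]\}\ge e^{\gamma s},\qquad
\sum_k\frac{\lambda_k}{\lambda_k+e^{-s}}\le Ce^{\gamma s}.
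\end{equation}

\begin{definition}[Deterministic Noise]
Here $\xi$ is any vector with $\|\xi\|\le\delta$. We set $\rho(s)=\delta\|A_s^{-1}\|$ and $v(s)=\delta^2e^{s}$.
\end{definition}

\begin{definition}[White Noise]
Here $\xi$ has independent $\mathcal N(0,\delta^2)$ coordinates in an orthonormal basis of $\Y$. We set $\rho(s)^2=\E\|A_s^{-1}\xi\|^2$ and $v(s)=\delta^2e^{(1+\gamma)s}$.
\end{definition}

In both cases \eqref{count} gives $\rho(s)^2\asymp v(s)$ for $s\ge0$. With $\beta(s)=\|x-x_s\|$ we define
\[
\Orc(x)=\inf_{s\ge0}\{\beta(s)^2+\rho(s)^2\},\qquad
\Orc_N=\min_{n=0,\dots,N}\{\beta(n)^2+v(n)\}.
\]
In white noise $\Orc(x)=\inf_{s\ge0}\E\|x_s^\delta-x\|^2$. For $s\le s'$ we have
\begin{equation}\label{slopes}
\beta(s')\le\beta(s)\le e^{s'-s}\beta(s'),\qquad v(s)\le v(s')\le e^{2(s'-s)}v(s).
\end{equation}

\begin{definition}[Algorithm]
An algorithm receives $\delta$, $(\sigma_k)$ and $y^\delta$. An \emph{operation} applies one of
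\[
A,\qquad A^*,\qquad (A^*A+e^{-s})^{-1},\qquad (AA^*+e^{-s})^{-1}\qquad(s\in\mathbb R)
\]
to one vector. The last two are \emph{solves at level $s$}. Each operation, its vector and the output $\hat x\in\X$ may depend measurably on everything seen before and on a random seed. We denote by $T$ a bound on the number of operations and by $r$ a bound on the number of different levels used.

The algorithm has \emph{oracle factor} $K\ge1$ if
\[
\E\|\hat x-x\|^2\le K\,\Orc(x)
\]
for every $A$ with the given singular values, every $\|x\|\le1$ and, in the deterministic case, every $\|\xi\|\le\delta$.
\end{definition}

We call an integer $b\le N$ \emph{certified} if $\|x_{n+1}-x_n\|^2\le9v(n+1)$ for all integers $b\le n<N$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] If $b$ is certified, then $\beta(b)^2\le C\Orc_N$.
\item[(ii)] We have $v(0)\le\Orc_N$, and $\min\{\beta(s)^2,v(s)\}\le\Orc_N$ for all $s\ge0$.
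\item[(iii)] If $\|x\|\le1$, $\delta<1$ and $N=\lceil2\ell\rceil$, then $\Orc_N\le C\Orc(x)$.
\item[(iv)] If $x$ is a multiple of $u_k$ with $\|x\|^2=Sv(s_k)$ and $S\ge1$, then $\Orc(x)\le CS^{-1/2}\|x\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $n\le b$ we have $\beta(b)\le\beta(n)$. For $n>b$ a geometric sum gives $\beta(b)\le\beta(n)+C\sqrt{v(n)}$. Part (ii) follows from monotonicity. For (iii), round a level $s\le N$ upwards; for $s>N$ use $v(s)\ge1$ and $\Orc_N\le\beta(0)^2+v(0)\le2$. For (iv) take $s=s_k+\frac14\log S$.
\end{proof}

\section{Sparse Balancing}\label{rule}

In this section the noise is white. For integers $0\le m\le b$ put
\[
G(m,b)=\langle x_m,x_b\rangle,\qquad D(m,b)=\|x_m-x_b\|^2 .
\]

\begin{definition}[Centred Functionals]
We estimate $G$ and $D$ without bias by
\begin{align*}
G^\delta(m,b)&=\langle x_m^\delta,x_b^\delta\rangle-\delta^2\sum_k\frac{\lambda_k}{(\lambda_k+e^{-m})(\lambda_k+e^{-b})},\\
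D^\delta(m,b)&=G^\delta(m,m)-2G^\delta(m,b)+G^\delta(b,b),
\end{align*}
and we use the threshold $\eta(b)=b^3\delta^2e^{\gamma b/2}$.
\end{definition}

\begin{definition}[Sparse Balancing Principle]
Let $N\ge\tau\ge n_0$, where $n_0\ge10$ is a sufficiently large constant. The level $\hat n$ is returned by the following procedure, which starts with $b=N$.

\emph{Stage 1.} If $b\le\tau$, return $b$. Otherwise put $m=\lceil b/\Gamma+\sqrt b\,\rceil$. If
\[
G^\delta(m,b)\le e^m\eta(b)\quad\text{and}\quad G^\delta(m,m)\le e^m\eta(m),
\]
set $b=m$ and repeat stage 1. If not, set $a=\lfloor m/4\rfloor$ and go to stage 2.

\emph{Stage 2.} Put $m=\max\{a,\lceil(1-\gamma/5)b\rceil\}$. If $D^\delta(m,b)>v(m)$, set $a=m$ and go to stage 3 with $I=[a,b]$. Otherwise set $b=m$. Then return $b$ if $b=a$, and repeat stage 2 if not.

\emph{Stage 3.} The numbers $a,b$ now stay fixed. Let $n$ be an integer nearest to the midpoint of $I$. If $|I|\le\tau$, return $n$. Otherwise compute
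\[
\phi^\delta(n)=\log v(n)-\log\bigl(\max\{D^\delta(n,b),0\}+v(a)\bigr).
\]
Let $J$ consist of the points within distance $2$ of the segment between $n-\phi^\delta(n)/(1+\gamma)$ and $n-\phi^\delta(n)/(3+\gamma)$. Replace $I$ by the image of $J$ under the nearest-point projection onto $I$, and repeat stage 3.
\end{definition}

\begin{remark}
A component at level $s$ is worth recovering when its energy in the data exceeds $\delta^2e^{\gamma s}$. After centring, the noise up to level $b$ contributes only $\delta^2e^{\gamma b/2}$. The first test of stage 1 therefore covers the levels from about $b/2$ to $b$. The second sees a level $s>m$ with weight $e^{m-s}$ and covers the levels from $m$ to about $\Gamma m/2$. The two ranges meet when $b=\Gamma m$.
\end{remark}

\begin{lemma}\label{cost}
For all data, sparse balancing computes at most
\[
\frac{\log(N/\tau)}{\log\min\{\Gamma,3+\gamma\}}+C
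\]
regularized solutions. Each takes one solve, and the only product needed is $A^*y^\delta$.
\end{lemma}

\begin{proof}
Each step needs one new solution. In stage 1 we have $m\le(b/\Gamma)(1+2\Gamma b^{-1/2})\le b/2$. The product of the factors $1+2\Gamma b^{-1/2}$ over all steps is thus bounded. If the last test of stage 1 is made at $b_*>\tau$, this stage takes at most $\log(N/b_*)/\log\Gamma+C$ steps. Stage 2 takes at most $C$ steps, since $a\ge b_*/(4\Gamma)-1$.

In stage 3 the segment lies on one side of $n$, and the distances of its ends from $n$ have ratio $(1+\gamma)/(3+\gamma)$. Its intersection with $I$ has length at most $\frac{2}{3+\gamma}\cdot\frac{|I|+1}2$. So the new interval has length at most $|I|/(3+\gamma)+5$. After $j$ steps the length is at most $b_*(3+\gamma)^{-j}+7.5$. Hence stage 3 takes at most $\log(b_*/\tau)/\log(3+\gamma)+C$ steps.
\end{proof}

\section{What Few Solves Can See}\label{info}

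In exact arithmetic a single solve depends on every spectral component of the data. We show that components far from all the levels used can nevertheless be hidden by random components nearer to them.

Fix an algorithm and $K\ge1$. Increasing $T$ if necessary, assume $T\ge\log\ell$. Put
\begin{equation}\label{Lambda}
\Lambda=T^3+\log K .
\end{equation}
Our lower bounds have the form $r\ge c\log(\ell/\Lambda)-C$. We may therefore assume that $\delta$ is small and that $\Lambda/\ell$ is below any given constant. In particular, factors $e^{CT^2}\ell^C$ are smaller than $e^\Lambda$.

Identify $\X$ and $\Y$ with the space of square-summable sequences. We take $A=V\operatorname{diag}(\sigma_k)U^*$, where $U,V$ are independent Haar orthogonal matrices on the coordinates with $s_k\le3\ell$ and the identity on the others. Solution and noise will be specified in singular coordinates, independently of $U,V$. On the other coordinates the solution is zero, and the noise is zero or white. They can be simulated from the random seed, so we omit them.

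Let $g_0$ be the data in singular coordinates. Let $g_1,\dots,g_{T+1}$ be standard Gaussian vectors, independent of each other and of $(x,\xi)$. The \emph{rows} are the vectors $\omega_k=(g_{0k},\dots,g_{T+1,k})\in\mathbb R^d$, where $d=T+2$.

Let $Q(\sigma)$ be a product of at most $T$ factors $\sigma^2+e^{-z}$, and call the numbers $z$ the levels of $Q$. Let $\mathcal R(Q)$ be the space of symmetric matrices $\bR=(R_{ij})_{0\le i,j<d}$ with $R_{ij}=P_{ij}/Q^2$, where the $P_{ij}$ are polynomials in $\sigma$ of degree at most $4T$ and $P_{00}$ is even.

\begin{lemma}\label{simulate}
The run of the algorithm can be generated by a randomized procedure that does not depend on the law of $(x,\xi)$ and accesses the rows only through at most $CT^2$ adaptive queries
\[
\bR\longmapsto\sum_k\omega_k^\top\bR(\sigma_k)\,\omega_k .
\]
At each time all queries made so far lie in $\mathcal R(Q)$, where $Q$ has one factor for each solve made so far. The $k$th singular coordinate of the output is $\sum_i(P_i/Q)(\sigma_k)g_{ik}$, with polynomials $P_i$ of degree at most $2T$.
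\end{lemma}

\begin{proof}
We reveal $U$ and $V$ gradually. Let $F\subset\X$ be the span of the vectors submitted or received so far, and let $F'=U^*F$. Given the past, including $(x,\xi)$ and the restriction of $U$ to $F'$, the map $U:F'^\perp\to F^\perp$ is a uniformly distributed isometry. The same holds independently for $V$. This property is preserved when one more image or preimage is revealed.

If a submitted vector has a new direction, the preimage of that direction is uniform on the unit sphere of $F'^\perp$. We generate it by projecting and normalizing an unused $g_i$. The output counts as a last submitted vector. If the data or an answer has a new direction in singular coordinates, the image of that direction is uniform on the unit sphere of $F^\perp$, or of its analogue in $\Y$. We generate it from the seed. All coefficients needed in these steps are functions of inner products between the $O(T)$ vectors constructed in singular coordinates.

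By induction, after $j$ operations these vectors have coordinates $\sum_i(P_i/Q)(\sigma_k)g_{ik}$ with $\deg P_i\le2j$. Moreover $P_0$ is even for vectors in $\Y$ and odd for vectors in $\X$. Their inner products are therefore queries of the stated form.
\end{proof}

For $R=Q^{-2}\sum_jc_j\sigma^j$ define the majorant
\[
\widehat R(s)=Q(e^{-s/2})^{-2}\sum_j|c_j|e^{-js/2}\ \ge\ |R(e^{-s/2})| .
\]

\begin{lemma}\label{gap}
Suppose $Q$ has no level in $(a,b)$. For $s\in[a,b]$ and every integer $q$,
\begin{equation}\label{three}
\widehat R(s)\le4^T\bigl(e^{q(s-a)/2}\widehat R(a)+e^{-(q+1)(b-s)/2}\widehat R(b)\bigr).
\end{equation}
If $R$ is even, this also holds with both exponents doubled. Furthermore there is a number $c_R$, independent of $s$, such that
\begin{equation}\label{flat}
|R(e^{-s/2})-c_R|\le e^{CT}\bigl(e^{-(s-a)/2}+e^{-(b-s)/2}\bigr)\bigl(\widehat R(a)+\widehat R(b)\bigr).
\end{equation}
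\end{lemma}

\begin{proof}
In each factor of $Q$ the same summand dominates throughout $[a,b]$. So there is a monomial with $c_*\sigma^{j_0}\le Q^2\le4^Tc_*\sigma^{j_0}$ on this range, and $j_0$ is even. Up to a factor $4^T$, then, $\widehat R(s)$ is a nonnegative combination of functions $e^{js/2}$ with $j\in\mathbb Z$. Only even $j$ occur if $R$ is even. Bound the terms with $j\le q$ by their values at $a$ and the others by their values at $b$. In the even case split at $2q$. This proves the first two claims.

Let $c_R$ be the ratio of the coefficients of $\sigma^{j_0}$ in the numerator of $R$ and in $Q^2$. The coefficients of $Q^2$ are nonnegative, and this one is at least $c_*$. Hence $|c_R|\le4^T\widehat R(a)$, and the majorant of $R-c_R$ is at most $\widehat R+|c_R|$. For $R-c_R$ the term $j=0$ is absent. Splitting into $j\le-1$ and $j\ge1$ gives \eqref{flat}.
\end{proof}

\begin{definition}[Mask]
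A mask at level $s$, of size $n\ge e^\Lambda$ and amplitude $\mu>0$, consists of $n$ indices from each of the level intervals $s+j(\Delta+1)+[0,\Delta]$, $j=0,\dots,4T$. The data on these indices are required to be independent $\mathcal N(0,\mu^2)$ variables, independent of the remaining data.
\end{definition}

On a mask, dividing the entry $g_{0k}$ by $\mu$ turns $\omega_k$ into $\sqrt{Z_k}\,\theta_k$. Here $Z_k\sim\chi_d^2$, and $\theta_k$ is independent of $Z_k$ and uniform on the sphere. The $\chi^2_d$ density is at least $cd^{-1/2}\ge\ell^{-1}$ on $[d-1,d+1]$. We can therefore generate $Z_k$ as a mixture. With probability $\ell^{-2}$ the index is declared \emph{free}, and $Z_k$ is drawn from $\mathcal N(d,\ell^{-2})$ conditioned on $[d-1,d+1]$. Otherwise $Z_k$ is drawn from the remaining part of the law. Put
\[
\|\bR\|^2=\sum_{k\text{ free}}\bigl(\omega_k^\top\bR(\sigma_k)\omega_k/Z_k\bigr)^2 .
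\]
This depends only on the set of free indices and on the $\theta_k$. Let $\iota=\iota(i,j)\in\{0,1,2\}$ be the number of zeros in the pair $(i,j)$.

\begin{lemma}\label{norming}
For a given mask, with probability at least $1-\ell^{-4}$,
\[
\sqrt n\,\mu^{\iota}\,\widehat R_{ij}(s)\le e^\Lambda\|\bR\|\qquad\text{for all $Q$, all $\bR\in\mathcal R(Q)$ and all $i,j$.}
\]
\end{lemma}

\begin{proof}
Regard $\mathbf P=(\mu^\iota P_{ij})$ as a polynomial in $z=\sigma e^{s/2}$. Let $|\mathbf P|$ be the Euclidean norm of its coefficients. The points $z_k$ of the mask lie in $(0,1]$, and points from different intervals are at least $e^{-CT}$ apart. Split the mask into $n$ groups with one point from each interval. Lagrange interpolation in each group gives $\sum_k\|\mathbf P(z_k)\|_F^2\ge ne^{-CT^2}|\mathbf P|^2$.

For symmetric $M$ we have
\[
\E(\theta^\top M\theta)^2=\frac{2\|M\|_F^2+(\operatorname{tr}M)^2}{d(d+2)}\ge d^{-2}\|M\|_F^2 .
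\]
Hence the quadratic form $H(\mathbf P)=\sum_{k\text{ free}}(\theta_k^\top\mathbf P(z_k)\theta_k)^2$ satisfies $\E H(\mathbf P)\ge ne^{-CT^2}|\mathbf P|^2$. Its matrix has dimension at most $CT^3$. Each entry is a sum of $(4T+1)n$ independent terms bounded by an absolute constant. Thus $\E\|H-\E H\|_F^2\le CT^7n$. By Markov's inequality, $H\ge\frac12\E H$ outside an event of probability $e^{CT^2}/n\le\ell^{-4}$.

This event does not involve $Q$. Since $Q$ is increasing, $\|\bR\|^2\ge Q(e^{-s/2})^{-4}H(\mathbf P)$, and the claim follows.
\end{proof}

The \emph{record stopped at $(a,b)$} is the list of the levels used, up to and including the first one in $(a,b)$. If there is no such level, it is the whole list together with $\|\hat x\|$.

\begin{lemma}\label{compare}
Consider two laws of the data. Suppose their rows $(\omega_k)$ and $(\omega_k')$ are coupled so that they coincide on two disjoint masks, at levels $a<b$, and the rows of these masks are independent of all other rows of both arrays. Put
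\[
\Phi(\bR)=\sum_k\bigl(\omega_k^\top\bR(\sigma_k)\omega_k-\omega_k'^\top\bR(\sigma_k)\omega_k'\bigr).
\]
Suppose that, with probability at least $1-\ell^{-4}$, we have $|\Phi(\bR)|\le e^{-2\Lambda}$ for all $Q$ without levels in $(a,b)$ and all $\bR\in\mathcal R(Q)$ such that
\begin{equation}\label{normal}
\sqrt n\,\mu^\iota\,\widehat R_{ij}(s)\le1\qquad\text{for all $i,j$ and both masks $(s,n,\mu)$.}
\end{equation}
Then the two laws of the record stopped at $(a,b)$ have total variation distance at most $C\ell^{-4}$.
\end{lemma}

\begin{proof}
Condition on everything except the $Z_k$ at the free indices of the two masks, and let $\|\cdot\|$ refer to both masks together. By lemma \ref{norming} and homogeneity, outside an event of probability $3\ell^{-4}$ we have
\begin{equation}\label{phi}
|\Phi(\bR)|\le e^{-\Lambda}\|\bR\|
\end{equation}
on every $\mathcal R(Q)$ without levels in $(a,b)$. Replace the free $Z_k$ by unconditioned $\mathcal N(d,\ell^{-2})$ variables, and let the procedure of lemma \ref{simulate} halt if it meets inconsistent answers. This changes each law by at most $e^{C\ell-\ell^2/2}$.

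The answer to a query is now an affine function of a Gaussian vector. Its linear part is the same under both laws, and the constant parts differ by $\Phi(\bR)$. We may replace each query by its component orthogonal to the earlier ones with respect to $\|\cdot\|$. This gives the same information, and \eqref{phi} applies to it until the record stops. Given the past, the new answer is Gaussian with variance $\ell^{-2}\|\bR\|^2$, and its two means differ by $\Phi(\bR)$. By the chain rule, the Kullback--Leibler divergence of the stopped sequences of answers is at most $CT^2\ell^2e^{-2\Lambda}$. Pinsker's inequality completes the proof.
\end{proof}

From now on $w=C_0\Lambda$ with a sufficiently large constant $C_0$, and $S=K^2\ell^2\le e^{3\Lambda}$. Constants $C$ in exponents $C\Lambda$ do not depend on $C_0$.

\section{Deterministic Case}\label{det}

We include the short proof of the upper bound for completeness.

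\begin{theorem}\label{detupper}
In deterministic noise let $N\ge\tau\ge1$. Using at most $\log_2(N/\tau)+2$ levels and two operations for each, one can compute a Tikhonov solution with $\|x^\delta_{\hat n}-x\|^2\le Ce^\tau\Orc_N$.
\end{theorem}

\begin{proof}
For an integer $m$ put $\alpha=e^{-m}$ and $\psi=\alpha^{3/2}\|(AA^*+\alpha)^{-3/2}y^\delta\|$. Two solves give $\psi^2$. The noise-free value $\Psi$ satisfies $|\psi-\Psi|\le\delta$. Comparing coefficients in the singular basis gives
\[
\Psi^2\le e^{-m}\beta(m)^2,\qquad \|x_{n+1}-x_n\|^2\le e^{n+1}\Psi^2\quad(n\ge m).
\]
If $\psi\le2\delta$, then $m$ is certified. Otherwise $\beta(m)^2\ge v(m)$, so $v(m)\le\Orc_N$. Bisection of $[0,N]$ thus maintains an interval $[a,b]$ with $v(a)\le\Orc_N$ and $b$ certified. Stop when $b-a\le\tau+1$ and take $\hat n=b$. Lemma \ref{basic} and \eqref{slopes} give the bound.
\end{proof}

No method improves on the base $2$.

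\begin{theorem}\label{detlower}
In deterministic noise, every algorithm with oracle factor $K$ satisfies
\[
r\ge\log_2(\ell/\Lambda)-C
\]
for small $\delta$, where $T\ge\log\ell$ and $\Lambda=T^3+\log K$.
\end{theorem}

\begin{proof}
Choose $M\ge c\ell/w$ indices $k_1,\dots,k_M$ whose levels $t_1<\dots<t_M$ lie in $[\ell/4,3\ell/4]$ and are at least $3w$ apart. Under $\PP_i$ the solution is the positive multiple of $u_{k_i}$ with $\|x\|^2=Sv(t_i)\le1$. Its data coordinate is $\sqrt S\delta$, whatever $i$ is. The noise has the same law for all $i$. It is supported on masks at all the levels $t_j\pm w$, of size $\lceil e^\Lambda\rceil$ and amplitude $\delta e^{-\Lambda}$. Thus $\|\xi\|\le\delta$ with probability $1-o(1)$.

By lemma \ref{basic}(iv), $\|\hat x-x\|\le\|x\|/2$ with probability $1-o(1)$. In that case $\hat t=\log(\|\hat x\|^2/(S\delta^2))$ is within $2$ of $t_i$. List the different levels in order of first use and append $\hat t$. The list has at most $r+1$ entries. Say that an entry \emph{hits} $i$ if it lies in $(t_i-w,t_i+w)$. Then
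\begin{equation}\label{hits}
\sum_i\PP_i\{i\text{ is hit}\}\ge M/2 .
\end{equation}

For $i<j$, couple $\PP_i$ and $\PP_j$ by exchanging the rows $k_i$ and $k_j$, and use the masks at $a=t_i-w$ and $b=t_j+w$. Then $\Phi(\bR)$ is a difference of two quadratic forms with matrix $\bR(\sigma_{k_i})-\bR(\sigma_{k_j})$. With probability at least $1-\ell^{-4}$ the Gaussian entries of these two rows are at most $\ell$ in modulus. Then \eqref{flat} and \eqref{normal} give $|\Phi(\bR)|\le e^{C\Lambda-w/2}\le e^{-2\Lambda}$. By lemma \ref{compare}, the records stopped at $(t_i-w,t_j+w)$ have distance at most $\eps=C\ell^{-4}$. Note that $M^2\eps\le1$.

After $n$ entries, divide the indices not yet hit into classes: $i\le j$ belong to the same class if no entry lies in $(t_i-w,t_j+w)$. Call the least member of a class its leader, and put
\[
\pi_n=\sum_i\PP_i\{i\text{ is a leader after $n$ entries}\},\qquad\pi_0=1 .
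\]
For $i<j$ let $E_{ij}$ be the event that $i$ is the leader of $j$ after $n$ entries and that $j$ becomes a leader with the next entry. This event is determined by the stopped record, so $\PP_j(E_{ij})\le\PP_i(E_{ij})+\eps$. One entry creates at most one new leader, so for fixed $i$ the events $E_{ij}$ are disjoint. Hence $\pi_{n+1}\le2\pi_n+1$, which gives $\pi_n+1\le2^{n+1}$.

One entry also hits at most one index. The same comparison therefore gives
\[
\sum_j\PP_j\{j\text{ is first hit by entry }n+1\}\le\pi_n+1 .
\]
Summing over $0\le n\le r$ and using \eqref{hits}, we get $M/2\le2^{r+2}$.
\end{proof}

\section{Stochastic Case}\label{sto}

The noise is now white. We first bound the errors of the centred functionals.

\begin{lemma}\label{conc}
Let $\Omega_b$ be the event that, for all integers $0\le m\le b$,
\begin{align*}
|G^\delta(m,b)-G(m,b)|&\le\tfrac12\bigl(G(m,b)+e^m\eta(b)\bigr),\\
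|D^\delta(m,b)-D(m,b)|&\le\tfrac12\bigl(D(m,b)+e^b\eta(b)\bigr).
\end{align*}
For $b\ge C$ and every $x\in\X$ we have $\PP(\Omega_b^c)\le8(b+1)e^{-b^2}$.
\end{lemma}

\begin{proof}
Write the data coordinates as $y_k+\delta\zeta_k$. Both $e^{-m}G^\delta$ and $e^{-b}D^\delta$ have the form $\sum_kf_k((y_k+\delta\zeta_k)^2-\delta^2)$ with $0\le f_k\le\lambda_k/(\lambda_k+e^{-b})$. The deviation from the mean $\Psi=\sum_kf_ky_k^2$ is
\[
2\delta\sum_kf_ky_k\zeta_k+\delta^2\sum_kf_k(\zeta_k^2-1).
\]
The first term is Gaussian with variance at most $4\delta^2\Psi$. With probability at least $1-2e^{-z}$ its modulus is at most $2\delta\sqrt{2z\Psi}\le\Psi/2+4z\delta^2$. By \cite[Lemma 1]{LM},
\[
\Bigl|\sum_kf_k(\zeta_k^2-1)\Bigr|\le2\|f\|_2\sqrt z+2\|f\|_\infty z
\]
with probability at least $1-2e^{-z}$. Here $\|f\|_2\le Ce^{\gamma b/2}$ by \eqref{count}. Take $z=b^2$ and sum over $m$.
\end{proof}

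\begin{theorem}\label{stoupper}
In white noise, for every $x\in\X$, $\delta>0$ and $N\ge\tau\ge n_0$, sparse balancing satisfies
\[
\E\|x^\delta_{\hat n}-x\|^2\le Ce^{2\tau}\min_{n=0,\dots,N}\E\|x_n^\delta-x\|^2 .
\]
\end{theorem}

\begin{proof}
The minimum is comparable to $\Orc_N$. Call a step with current value $b$ \emph{regular} if $\Omega_{b'}$ holds for all integers $b'\ge b/\Gamma$. All values of $b$ and $m$ occurring in a test are at least $n_0/(4\Gamma)-1$, and hence large. The initial value $b=N$ is certified. We first examine regular steps.

\emph{Stage 1.} Suppose both tests are passed. Then $G(m,b)\le3e^m\eta(b)$ and $\|x_m\|^2\le3e^m\eta(m)$. For $m\le n\le b$ the filter $F_n=\lambda/(\lambda+e^{-n})$ satisfies $F_n\le e^{n-m}F_m$ and $F_n\le F_b$. Bounding a minimum by the geometric mean with weights $\gamma$ and $1-\gamma$, we obtain
\begin{align*}
\|x_n\|^2&\le3\min\{e^{2n-m}\eta(m),\,e^n\eta(b)\}\\
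&\le3b^3v(n)\exp\Bigl(-\frac\gamma2\bigl[(2-\gamma)m-(1-\gamma)b\bigr]\Bigr)
\le3b^3e^{-\gamma\sqrt b/2}v(n)\le v(n).
\end{align*}
Since $\|x_{n+1}-x_n\|\le\|x_{n+1}\|$, the new value of $b$ is certified. If it is returned because $b\le\tau$, then also $v(b)\le e^{2\tau}\Orc_N$.

If a test is not passed, then $\|x\|^2\ge e^m\eta(m)/3\ge e^m\delta^2$. As $\|A\|\le1$ and $4a\le m$,
\[
\beta(a)^2\ge\tfrac14e^{-2a}\|x\|^2\ge\tfrac14\delta^2e^{2a}\ge\tfrac14v(a).
\]
By lemma \ref{basic}(ii), $v(a)\le4\Orc_N$.

\emph{Stage 2.} We have $(1+\gamma)(1-\gamma/5)>1+3\gamma/5$, so $e^b\eta(b)\le v(m)$. If $D^\delta(m,b)\le v(m)$, then $\|x_{n+1}-x_n\|^2\le D(m,b)\le3v(m)$ for $m\le n<b$. The new $b$ is again certified. If it is returned, then $v(b)=v(a)\le4\Orc_N$. If $D^\delta(m,b)>v(m)$, then $\beta(m)^2\ge D(m,b)\ge v(m)/3$. So stage 3 starts with $b$ certified and
\[
e^b\eta(b)\le v(a)\le3\Orc_N .
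\]

\emph{Stage 3.} For real $s\ge a$ put
\[
B(s)=\sum_k\Bigl(\frac{e^{-s}}{\lambda_k+e^{-s}}\cdot\frac{\lambda_k}{\lambda_k+e^{-b}}\Bigr)^2\langle x,u_k\rangle^2,\qquad
\phi(s)=\log\frac{v(s)}{B(s)+v(a)} .
\]
Since $-2B\le B'\le0$, we have $1+\gamma\le\phi'\le3+\gamma$. Also $\phi(a)\le0$, so $\phi$ has a unique zero $t\ge a$. Let $t^*=\min\{t,b\}$.

We have $\|x_s-x_b\|^2=(1-e^{s-b})^2B(s)$. Every tested $n$ is at most $b-1$, so $B(n)/3\le D(n,b)\le B(n)$. On $\Omega_b$ it follows that $|\phi^\delta(n)-\phi(n)|\le\log6<2$. By the mean value theorem $t\in J$. If $t^*\in I$, then $t^*$ is the projection of $t$ onto $I$. By induction, $t^*$ stays in $I$, and therefore $|\hat n-t^*|\le\tau$.

From $\phi(t^*)\le0$ and $B\le\beta^2$ we get $v(t^*)\le\beta(t^*)^2+v(a)$. Lemma \ref{basic}(ii) then gives $v(t^*)\le C\Orc_N$. Either $t^*=b$, or $\|x_{t^*}-x_b\|^2\le B(t^*)\le v(t^*)$. In both cases lemma \ref{basic}(i) gives $\beta(t^*)^2\le C\Orc_N$.

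\emph{Expectation.} If all steps are regular, these bounds and \eqref{slopes} yield
\[
\beta(\hat n)^2+v(\hat n)\le Ce^{2\tau}\Orc_N .
\]
In particular $\hat n$ is at most a nonrandom level $\bar n$ with $v(\bar n)\le Ce^{2\tau}\Orc_N$. Since $\|A_n^{-1}\xi\|$ increases with $n$, this event contributes at most $Ce^{2\tau}\Orc_N$.

Otherwise let $W_b$ be the event that the first irregular step has current value $b$. Lemma \ref{conc} gives $\PP(W_b)\le Ce^{-cb^2}$. On $W_b$ the level $b$ is certified and $\hat n\le b$, so
\[
\|x_{\hat n}^\delta-x\|\le e^b\beta(b)+\|A_b^{-1}\xi\|\le Ce^b\sqrt{\Orc_N}+\|A_b^{-1}\xi\| .
\]
We have $\E\|A_b^{-1}\xi\|^4\le3\rho(b)^4$ and $v(b)\le e^{2b}\Orc_N$. By the Cauchy--Schwarz inequality, the events $W_b$ together contribute at most $C\Orc_N\sum_be^{2b-cb^2/2}\le C\Orc_N$.
\end{proof}

The next theorem shows that the ratio $\Gamma$ of stage 1 is the largest possible.

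\begin{theorem}\label{stolower}
In white noise, every algorithm with oracle factor $K$ satisfies
\[
r\ge\frac{\log(\ell/\Lambda)}{\log\Gamma}-C
\]
for small $\delta$, where $T\ge\log\ell$ and $\Lambda=T^3+\log K$.
\end{theorem}

\begin{proof}
Let $a\ge w$ and $b=\Gamma a+4w\le\ell$. Choose an index $k$ with level $s\in\Gamma a/2+w+[0,\Delta]$. Under $\PP_0$ the solution is zero. Under $\PP_1$ it is the positive multiple $x$ of $u_k$ with $\|x\|^2=Sv(s)\le1$. Couple the rows so that only $g_{0k}$ differs. The difference is $h\delta$, where $h^2=Se^{\gamma s}$.

By \eqref{count}, the noise itself provides masks of amplitude $\delta$ at $a$ and $b$, of sizes $\lceil e^{\gamma a}\rceil$ and $\lceil e^{\gamma b}\rceil$. With probability at least $1-\ell^{-4}$, for all $\bR$,
\[
|\Phi(\bR)|\le h^2\delta^2\widehat R_{00}(s)+2h\,d\,\ell\max_j\delta^\iota\widehat R_{0j}(s).
\]
Assume \eqref{normal} and apply \eqref{three} with $q=-1$. For the first term we use that $R_{00}$ is even. This gives
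\begin{align*}
e^{\gamma s}\delta^2\widehat R_{00}(s)&\le4^T\bigl(e^{\gamma s-(s-a)-\gamma a/2}+e^{\gamma s-\gamma b/2}\bigr)
=4^T\bigl(e^{-(1-\gamma)(s-\Gamma a/2)}+e^{-\gamma(b/2-s)}\bigr),\\
e^{\gamma s/2}\delta^\iota\widehat R_{0j}(s)&\le4^T\bigl(e^{-(1-\gamma)(s-a)/2}+e^{-\gamma(b-s)/2}\bigr).
\end{align*}
All four exponents on the right are at most $-cw$. So $|\Phi(\bR)|\le e^{C\Lambda-cw}\le e^{-2\Lambda}$, and lemma \ref{compare} applies.

By lemma \ref{basic}(iv) and $\Orc(0)\le C\delta^2$, the mean squared error is at most $C\|x\|^2/\ell$ under both laws. Therefore
\begin{align*}
\PP_0\{\text{no level in }(a,b)\}
&\le\PP_0\{\|\hat x\|\ge\|x\|/2\}+\PP_1\{\|\hat x\|<\|x\|/2\}+C\ell^{-4}\\
&\le C/\ell .
\end{align*}
Now put $a_0=w$ and $a_{i+1}=\Gamma a_i+4w$, so that $a_i\le5w\Gamma^i$. The intervals $(a_i,a_{i+1})$ are disjoint. The number of them in $[0,\ell]$ is at least $\log(\ell/5w)/\log\Gamma-1$ and at most $\log_2\ell$. With $\PP_0$-probability $1-o(1)$ each of them contains a level used by the algorithm.
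\end{proof}

\begin{corollary}\label{exact}
Fix a sufficiently large oracle factor $K$ and let $\delta\to0$.
\begin{enumerate}
\item[(i)] In white noise, the least possible number of operations lies between
\[
\frac{\log\ell}{\log\Gamma}-O(\log\log\ell)\qquad\text{and}\qquad\frac{\log\ell}{\log\min\{\Gamma,3+\gamma\}}+O(1).
\]
For $p\ge(1+\sqrt5)/4$ it is given by \eqref{main}.
\item[(ii)] Allow $T$ operations, where $3\log_2\ell\le T=\ell^{o(1)}$. In deterministic noise the least possible number of levels is $(1+o(1))\log_2\ell$. In white noise with $p\ge(1+\sqrt5)/4$ it is $(1+o(1))\log\ell/\log\Gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds take $N=\lceil2\ell\rceil$ and $\tau=n_0$ in lemma \ref{cost} and theorems \ref{detupper} and \ref{stoupper}, and use lemma \ref{basic}(iii). The lower bounds are theorems \ref{detlower} and \ref{stolower}. In (i) we may assume $T=O(\log\ell)$, so that $\log\Lambda=O(\log\log\ell)$. Finally, $\Gamma\le3+\gamma$ is equivalent to $\gamma^2+\gamma\le1$, that is, to $p\ge(1+\sqrt5)/4$.
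\end{proof}

The proof of theorem \ref{stolower} uses very small solutions. Our last result shows that the order $\log\ell$ does not depend on them. Here constants may also depend on $\nu_0$ and $\nu_1$.

\begin{theorem}\label{rates}
Let $0<\nu_0<\nu_1$. Suppose that in white noise an algorithm satisfies
\[
\E\|\hat x-x\|^2\le K\delta^{4\nu/(2\nu+1+\gamma)}
\]
for every $A$ with the given singular values, every $\nu\in[\nu_0,\nu_1]$ and every $x=(A^*A)^\nu z$ with $\|z\|\le1$. Then $r\ge c_1\log(\ell/\Lambda)-C$ for small $\delta$, where $T\ge\log\ell$ and $\Lambda=T^3+\log K$. The constant $c_1>0$ depends only on $\nu_0$ and $\nu_1$.
\end{theorem}

\begin{proof}
Shrink $[\nu_0,\nu_1]$ so that $q+2\eps\le2\nu+1\le q+1-2\eps$ on it, for an integer $q$ and some $\eps>0$. Put $t(\nu)=2\ell/(2\nu+1+\gamma)$. The rate in the theorem equals $e^{-2\nu t(\nu)}=v(t(\nu))$. Below, $C'$ denotes constants depending only on $\nu_1$, and $\kappa\le1/8$ is chosen so that $C'\kappa\le\eps/8$ for all of them.

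\emph{The solutions.} Let $L_i=c_0\ell\kappa^i$ with a small constant $c_0$, and let $h$ be the largest integer with $L_h\ge w$. Starting from $t_0=t((\nu_0+\nu_1)/2)$, put
\[
t_{i+1}=t_i\pm2L_{i+1},\qquad I_i=(t_i-L_i,\,t_i+L_i),
\]
with independent fair signs. The intervals are nested, and the possible intervals of one generation are disjoint. Define $\nu$ by $t(\nu)=t_h+\Lambda/\nu_0$. For small $c_0$ it lies in $[\nu_0,\nu_1]$, and $v(t_h)\le e^{-2\nu t_h}\le e^{C\Lambda}v(t_h)$.

Choose an index $k$ with level in $t_h+[0,\Delta]$, and set $\langle x,u_k\rangle=\lambda_k^\nu/2$. We call this coordinate the spike. For each $i<h$ place masks of size $\lceil e^\Lambda\rceil$ at the left and right ends of $I_i$, with squared amplitudes
\[
\delta^2e^{\gamma t_i+(q+\eps)L_i}\qquad\text{and}\qquad\delta^2e^{\gamma t_i-(q+1-\eps)L_i}.
\]
For small $c_0$ these exceed $\delta^2$, so they can be realized by independent centred Gaussian coordinates of $x$. All other coordinates of $x$ vanish. For $i<h$, the spike and the masks of later generations lie within $4\kappa L_i$ of $t_i$.

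The masks of generation $i$ contribute at most $e^{C\Lambda+C'\kappa L_i-\eps L_i}\le e^{-\Lambda}$ to $\E\|(A^*A)^{-\nu}x\|^2$. So the source condition holds with probability $1-o(1)$. Since $Ke^{-2\nu t(\nu)}\le Ce^{-\Lambda}\langle x,u_k\rangle^2$, we get
\begin{equation}\label{accurate}
\PP\{\|\hat x-x\|<\tfrac12\langle x,u_k\rangle\}=1-o(1).
\end{equation}

\emph{A level in $I_h$ is needed.} At the ends $s=t_h\pm L_h$ take masks of pure noise, of size $\lceil e^{\gamma s}\rceil$. With the $P_i$ of lemma \ref{simulate}, define $\bR\in\mathcal R(Q)$ by
\[
\zeta^\top\bR\zeta=\zeta_1\sum_i(P_i/Q)\zeta_i\qquad(\zeta=(\zeta_0,\dots,\zeta_{d-1})).
\]
On these masks $x$ vanishes, so $\|\bR\|\le\|\hat x-x\|$. Suppose no level in $I_h$ is used. Lemma \ref{norming} and \eqref{three}, with $-1$ in place of $q$, then give
\[
e^{\gamma t_h/2}\delta^\iota\widehat R_{ij}(s_k)\le e^{C\Lambda-cL_h}\|\hat x-x\|
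\]
outside an event of probability $o(1)$. With probability $1-o(1)$ we also have $|g_{0k}|\le\delta e^{\gamma t_h/2+C\Lambda}$ and $|g_{ik}|\le\ell$ for $i\ge1$. Hence $|\langle\hat x,u_k\rangle|\le\|\hat x-x\|$, which is incompatible with the event in \eqref{accurate}. So with probability $1-o(1)$ some level lies in $I_h$.

\emph{Finding $I_h$ is slow.} Consider two sign sequences that agree up to $t_i$, where $i<h$, and generate their rows from the same standard Gaussian variables. Only data entries differ, in at most $e^{2\Lambda}$ rows with levels within $4\kappa L_i$ of $t_i$. With probability at least $1-\ell^{-4}$, the data entries of these rows are at most $\delta e^{\gamma t_i/2+C'\kappa L_i+C\Lambda}$ in modulus, and the other entries are at most $e^\Lambda$. Use the masks at the ends of $I_i$. Under \eqref{normal}, inequality \eqref{three} with the present $q$ gives, at the levels $s$ of these rows,
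\[
(\delta e^{\gamma t_i/2})^\iota\widehat R_{0j}(s)\le2\cdot4^Te^{C'\kappa L_i-\iota\eps L_i/2}.
\]
Hence $|\Phi(\bR)|\le e^{C\Lambda+C'\kappa L_i-\eps L_i/2}\le e^{-2\Lambda}$. By lemma \ref{compare}, given $t_0,\dots,t_i$, the record stopped at $I_i$ is independent of the later signs up to an error $C\ell^{-4}$ in total variation.

Let $M_n$ be the largest $i\le h$ such that one of the first $n$ different levels lies in $I_i$, with $M_n=0$ if there is none. For $i<h$, the event $\{M_n=i\}$ and, on it, the next new level are determined by $t_0,\dots,t_{i+1}$ and the record stopped at $I_{i+1}$. That level lies in at most one of the $2^j$ possible intervals $I_{i+1+j}$. Thus, for $0\le j<h-i$,
\[
\PP\{M_n=i,\ M_{n+1}\ge i+1+j\}\le2^{-j}\,\PP\{M_n=i\}+C\ell^{-4}.
\]
Summing over $i$ and $j$ gives $\E(M_{n+1}-M_n)\le3$. Therefore $1/2\le\PP\{M_r=h\}\le3r/h$. Since $h\ge\log(\ell/\Lambda)/\log(1/\kappa)-C$, the theorem follows with $c_1=1/(6\log(1/\kappa))$.
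\end{proof}

\begin{remark}
A bounded oracle factor implies the hypothesis of theorem \ref{rates} for $[\nu_0,\nu_1]=[1/2,1]$. The resulting $c_1$ is absolute, whereas $1/\log\Gamma\to0$ as $p\downarrow1/2$. So \eqref{main} needs some restriction on $p$. We do not claim that $(1+\sqrt5)/4$ is the exact threshold.
\end{remark}

\section{Conclusion}

For mildly ill-posed problems with $p>1/2$, an oracle inequality for all solutions in the unit ball costs on the order of $\log\log(1/\delta)$ solves. This is exponentially less than the Lepskij and fast balancing principles use, and it requires no assumption on frequency gaps. When each noise model is compared with its own oracle, white noise needs fewer levels than deterministic noise. Its contribution to quadratic functionals can be subtracted, and what remains reveals more than the side on which the optimal level lies.

The model has limits. It assumes exact arithmetic and charges the same for every level, which suits direct solvers better than iterative ones. Sparse balancing needs the noise level, the traces used for centring and one solution at the maximal level. We have not optimized its constants or tested it numerically. The leading constant in white noise for $1/2<p<(1+\sqrt5)/4$ remains open.

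\begin{thebibliography}{99}

\bibitem{B1} F.~Bauer, Parameter choice by fast balancing, arXiv:1008.0620 (2010).

\bibitem{B2} F.~Bauer, Applying Lepskij-balancing in practice, arXiv:1008.0657 (2010).

\bibitem{BP} F.~Bauer and S.~Pereverzev, Regularization without preliminary knowledge of smoothness and error behaviour, \emph{European J. Appl. Math.} 16 (2005).

\bibitem{BHR1} G.~Blanchard, M.~Hoffmann and M.~Rei\ss, Optimal adaptation for early stopping in statistical inverse problems, \emph{SIAM/ASA J. Uncertain. Quantif.} 6 (2018).

\bibitem{BHR2} G.~Blanchard, M.~Hoffmann and M.~Rei\ss, Early stopping for statistical inverse problems via truncated SVD estimation, \emph{Electron. J. Stat.} 12 (2018).

\bibitem{CGPT} L.~Cavalier, G.~K.~Golubev, D.~Picard and A.~B.~Tsybakov, Oracle inequalities for inverse problems, \emph{Ann. Statist.} 30 (2002).

\bibitem{Ch} F.~L.~Chernous'ko, An optimal algorithm for finding the roots of an approximately computed function, \emph{USSR Comput. Math. Math. Phys.} 8 (1968).

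\bibitem{CDLLN} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599 (2023).

\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).

\bibitem{Gf} H.~Gfrerer, An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates, \emph{Math. Comp.} 49 (1987).

\bibitem{IS} Yu.~I.~Ingster and I.~A.~Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.

\bibitem{JM} Q.~Jin and P.~Math\'e, Oracle inequality for a statistical Raus--Gfrerer type rule, arXiv:1206.3101 (2012).

\bibitem{Ki} S.~Kindermann, Regularization of linear inverse problems by rational Krylov methods, arXiv:2601.10389 (2026).

\bibitem{LM} B.~Laurent and P.~Massart, Adaptive estimation of a quadratic functional by model selection, \emph{Ann. Statist.} 28 (2000).

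\bibitem{Lep} O.~V.~Lepskij, On a problem of adaptive estimation in Gaussian white noise, \emph{Theory Probab. Appl.} 35 (1990).

\bibitem{LW} H.~Li and F.~Werner, Adaptive minimax optimality in statistical inverse problems via SOLIT -- Sharp Optimal Lepskii-Inspired Tuning, arXiv:2304.10356 (2023).

\bibitem{MP} P.~Math\'e and S.~V.~Pereverzev, Geometry of linear ill-posed problems in variable Hilbert scales, \emph{Inverse Problems} 19 (2003).

\bibitem{NM} M.~Nguyen and N.~M\"ucke, A smoothed discrepancy principle for random feature methods and neural networks, arXiv:2609.21017 (2026).

\bibitem{RH} T.~Raus and U.~H\"amarik, On the quasioptimal regularization parameter choices for solving ill-posed problems, \emph{J. Inverse Ill-Posed Probl.} 15 (2007).

\bibitem{Si} K.~Sikorski, Bisection is optimal, \emph{Numer. Math.} 40 (1982).

\bibitem{St} B.~Stankewitz, Smoothed residual stopping for statistical inverse problems via truncated SVD estimation, arXiv:1909.13702 (2019).

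\end{thebibliography}

\end{document}
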